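# SEPARATING PROGRESSION FROM SELECTION WITH FINITELY MANY UNDATED DONORS: A DICHOTOMY FOR ANALYTIC PRODUCT BRIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cells from a late-stage donor can differ from those of an early-stage donor because cells have changed state, or because some states have died or multiplied faster than others. We ask when these two effects can be separated without phenotypes, cell-type labels, or total cell numbers. In our model, a cell's state is its donor's state plus an offset drawn from an unknown density, the bridge. Selection is an arbitrary positive function of type and state. The decoder is also unknown, provided that noise-free expression determines type and state.

Suppose that the bridges are positive and analytic, with independent coordinates, none of which is normal, log-gamma, or logit-beta. We prove that the expression distributions of $\binom{d+2}{2}+2$ donors with random $d$-dimensional states almost surely determine those states up to an affine map, the motion of cell states, and cell growth or loss up to a common exponential factor. For a scalar state, five donors suffice and three in general do not. Uniqueness holds among cell-autonomous dynamics with a $d$-dimensional donor state, deterministic ancestry, and no donor-informative hidden variables. The model need not be generic. For a single cell type, each of the three exceptions destroys identifiability, however many donors are observed. The Gaussian bridge of scPACE is one of them.

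## 1 INTRODUCTION

Single-cell cohorts are used to study processes that cannot be watched. Each donor contributes many cells at one unknown stage, and differences between donors are read as changes within cells. This reading is uncertain whenever cells divide or die. In Alzheimer's and Huntington's disease, transcriptional change and selective cell loss occur together (Gabitto et al., 2024; Handsaker et al., 2025). A state that is common in advanced disease may be one that cells enter, or one that lets them survive.

The scPACE model (Anonymous, 2027) places both effects in one hierarchy. A donor state shifts cell states through a Gaussian bridge and reweights cell types through a softmax. Its identifiability theorem leaves three questions open. First, it requires observed cell types and phenotypes at both levels, with affine links and known Gaussian errors. Independent cell phenotypes are rarely available. Second, it uses the distribution over infinitely many donors, whereas cohorts have many cells and few donors. Third, it compares only members of its own family, so it does not show that the inferred continuum is one along which cells move.

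Here, we address these questions for a nonparametric version of the hierarchy. We assume that bridges are positive analytic product densities and that noise-free expression determines type and state. If no bridge coordinate is normal, log-gamma, or logit-beta, a fixed number of donors at almost any states separates progression from selection (Theorem 1). The comparison class consists of cell-autonomous dynamics with deterministic ancestry and no donor-informative hidden variables. For a scalar state the number is five, whatever the number of genes or cell types.

We then examine the limits and consequences of this result. For a single cell type, the list of exceptions is exact (Theorem 2). With Gaussian bridges, even perfectly observed states leave the direction of cell motion undetermined (Proposition 1). Under the hypotheses of Theorem 1, cell types, cell states, and the decoder are identified within the family. This extends to negative-binomial counts, including unknown dispersions under a redundancy condition on the genes (Corollary 1).

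## 2 RELATED WORK

**Variation across groups can identify nonlinear representations.** Hyvärinen et al. (2019) and Khemakhem et al. (2020) identify conditionally independent latent variables from ratios of group densities, typically up to coordinatewise transformations. Von Kügelgen et al. (2025) identify additive shifts of a Gaussian latent variable. These results do not distinguish motion from reweighting. We also start from density ratios, but our competing explanations need not have independent components or a shift structure.

**Growth is a known obstacle to inferring dynamics from snapshots.** Weinreb et al. (2018) describe the basic ambiguities. Lavenant et al. (2024) and Guan et al. (2025) prove identifiability for gradient diffusions without growth from dated marginals. Zhang et al. (2025) show that drift and fitness are confounded in Gaussian models. Nguyen & Malysheva (2026) impose the evolution equation at finitely many times and identify drift and growth for generic common-mean Gaussian slices. Botvinick-Greenhouse & Yang (2026) recover a transport map from finitely many generic densities and their images by taking density ratios. To our knowledge, no earlier result treats unknown times and unknown growth with finitely many snapshots and an explicit list of all exceptional models.

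**The exceptions and several proof ideas have classical origins.** Ferguson (1962) showed that the normal and log-gamma location families are the ones that are also one-parameter exponential families. This anticipates two of our exceptions. All three form the family of Prentice (1975). The invariant that detects them is, up to normalization, the curvature of Kim & McCann (2010), and its constancy is Liouville's equation. Our balance condition is Kolmogorov's cycle criterion (Kelly, 1979). The remaining exponential factor is the linear ambiguity of age–period–cohort models (Holford, 1983). Bounding the number of generic experiments by a dimension count follows Sontag (2002), whose unknowns are finite-dimensional.

## 3 METHOD

### 3.1 PROBLEM FORMULATION

Donor $j\in\{1,\dots,D\}$ has an unobserved state $t_j\in\mathbb R^d$. We are given the distribution of the expression profile $X$ of a cell from each donor, where $X$ lies in a standard Borel space. This is the limit of many cells per donor. We are not given phenotypes, the order of the donors, cell types, or the number of cells in the tissue. Superscripts denote coordinates, and $\boldsymbol t=(t_1,\dots,t_D)$.

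### 3.2 A DONOR–CELL HIERARCHY WITH SELECTION

There are finitely or countably many cell types $k$. In a donor with state $t$, the abundance of cells with type $k$ and state $s\in\mathbb R^d$, and their expression, are

$$
n_t(k,ds)=a_k(s-t)\,w_k(s)\,ds,\qquad X\mid k,s\sim K(\cdot\mid k,s). \tag{1}
$$

The *bridge* $a_k$ describes progression: a cell keeps its offset $s-t$ as the donor advances. The positive measurable function $w_k$ describes selection: a lineage moving from $s$ to $s'$ changes size by the factor $w_k(s')/w_k(s)$. We assume that the total mass $Z(t)$ of $n_t$ is finite, and write $P_t$ for the law of $X$ under $n_t/Z(t)$. Taking $d=1$, Gaussian $a_k$, and $w_k(s)\propto e^{\beta_k s}$ gives the bridge and softmax composition of scPACE.

**Assumption 1.** The following hold.

1. $a_k(y)=\prod_{m=1}^d a_{km}(y^m)$, where each $a_{km}$ is a positive real-analytic probability density on $\mathbb R$.
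2. Bridges of different types are not translates of each other.
3. There are measurable functions $c(X)$ and $s(X)$ that return the type and state almost surely under each $K(\cdot\mid k,s)$.

Condition 2 is a convention, since types that violate it can be shifted and merged. Condition 3 allows nuisance variation of any dimension. Because $w_k$ is arbitrary, the state coordinates of sampled cells may be dependent. Writing $A_k=\log a_k$ and $A_{km}=\log a_{km}$, we have

$$
\log\frac{dP_t}{dP_{t'}}=A_c(s-t)-A_c(s-t')+\log\frac{Z(t')}{Z(t)}. \tag{2}
$$

**Definition 1.** A density on $\mathbb R$ is *exceptional* if its logarithm is an affine function plus one of

$$
-\beta y^2\ \ \text{(normal)},\qquad -\beta e^{\lambda y}\ \ \text{(log-gamma)},\qquad -\beta\log(1+\eta e^{\lambda y})\ \ \text{(logit-beta)},
$$

with $\beta,\eta>0$ and $\lambda\ne0$. In the last case we may take $\lambda>0$.

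The Gumbel and logistic densities are exceptional. Student densities and all non-Gaussian finite Gaussian mixtures are not.

### 3.3 COMPETING EXPLANATIONS

We compare Eq. (1) with a much larger class. Let $\mathcal U=\{u\in\mathbb R^d:u^1\ge0\}$. For $d=1$, this is elapsed time.

**Definition 2.** A *cell-autonomous explanation* of $P_{t_1},\dots,P_{t_D}$ consists of a probability space $(\Omega,\rho)$ carrying a profile $X$, measurable maps $\psi_u:\Omega\to\Omega$ and $L_u:\Omega\to\mathbb R$ for $u\in\mathcal U$, and donor positions $u_1,\dots,u_D\in\mathcal U$, with $u_o=0$ for some donor $o$. We require the following.

1. Preimages of null sets under $\psi_u$ are null, $\psi_0$ is the identity, and for all $u,v$, almost surely,
$$
\psi_{u+v}=\psi_v\circ\psi_u,\qquad L_{u+v}=L_u+L_v\circ\psi_u. \tag{3}
$$
2. The maps $u\mapsto L_u$ and $u\mapsto F\circ\psi_u$ are continuous in probability, for every measurable real function $F$.
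3. Put $\rho_u=e^{L_u}\rho$. Each $\rho_{u_j}$ is finite, $X$ has law $P_{t_j}$ under its normalization, and $L_{u_j}$ is a function of $X$.

Here $\rho_u$ is the population at $u$, and $\psi_u$ sends a cell to its ancestor $u$ units earlier. The descendants of a subpopulation $F\rho$ are $(F\circ\psi_u)\rho_u$. Equation (3) says that the same rule applies at every stage. The last clause of condition 3 says that hidden variables carry no information about the donor beyond that in $X$.

For $d=1$, the class includes positive solutions of $\partial_u\rho+\operatorname{div}(v\rho)=g\rho$ in any dimension, for a complete $C^1$ field $v$ and continuous growth rate $g$, seen through any measurable injective decoder. It includes pure selection, where $\psi_u$ is the identity. Since $\psi_u$ need not be invertible, it also allows branching into fates and death in finite time.

Every model satisfying Assumption 1 is an explanation of its own snapshots. Write $X=f(k,s,\upsilon)$ with $\upsilon$ independent and uniform, let $o$ minimize $t_j^1$, and put

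$$
u_j=t_j-t_o,\qquad \psi_u(k,s,\upsilon)=(k,s-u,\upsilon),\qquad L_u=A_k(s-t_o-u)-A_k(s-t_o). \tag{4}
$$

Two gauges cannot be removed. Undated donors do not fix affine coordinates for $t$. Normalized snapshots do not change when a common growth term $\langle\gamma,u\rangle$ is added to $L_u$.

## 4 RESULTS

### 4.1 FINITELY MANY DONORS IDENTIFY PROGRESSION AND SELECTION

**Theorem 1** (Identifiability from undated donors)**.** *Suppose that Assumption 1 holds, that no $a_{km}$ is exceptional, and that $D\ge\binom{d+2}{2}+2$. There is a Lebesgue-null set $\mathcal N\subset(\mathbb R^d)^D$, depending only on the bridges, with the following property. For $\boldsymbol t\notin\mathcal N$ and every cell-autonomous explanation of $P_{t_1},\dots,P_{t_D}$, there are an invertible matrix $M$ and a vector $\gamma$ such that, for all $j$ and $u\in\mathcal U$, almost surely,*

$$
t_j=t_o+Mu_j,\qquad c\circ\psi_u=c,\qquad s\circ\psi_u=s-Mu, \tag{5}
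$$

$$
L_u=A_c(s-t_o-Mu)-A_c(s-t_o)+\langle\gamma,u\rangle. \tag{6}
$$

*Here $c=c(X)$ and $s=s(X)$ are the true type and state. In particular, five donors suffice when $d=1$.*

The conclusion holds with probability one whenever the donor states have a joint density. By Eqs. (2) and (6), the image of $\rho_u$ under $X$ is

$$
e^{\langle\gamma,u\rangle}\,\frac{Z(t_o+Mu)}{Z(t_o)}\,P_{t_o+Mu}.
$$

Every explanation therefore predicts the correct distribution at unobserved stages. It also recovers the total cell number up to the exponential gauge, although only proportions among surviving cells were observed.

**Proof idea.** Take one cell, and let $x_i$ be its ancestor $u_i$ units earlier. Equation (3) forces the matrix of donor-classifier probabilities $\Pr(j\mid x_i)$ to satisfy detailed balance. This is a finite system of equations in the true states of the $x_i$, and the unknown functions of the competing explanation do not appear in it. A dimension count then lets two donors vary freely within its solution set. The resulting functional equation is rigid unless a bridge coordinate has constant curvature. Appendix A gives the proof.

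### 4.2 THE EXCEPTIONS ARE NECESSARY

**Theorem 2** (Exceptional bridges)**.** *Suppose that Assumption 1 holds, that there is one cell type, and that some coordinate of its bridge is exceptional. For every $D$ and every $\boldsymbol t$, there is a cell-autonomous explanation that violates Eq. (5). In the normal and log-gamma cases, that coordinate of a cell's state never changes. In the logit-beta case, it decreases as the corresponding donor coordinate increases.*

For one cell type, Theorems 1 and 2 thus give a necessary and sufficient condition. For Gaussian bridges, the failure persists with any number of types.

**Proposition 1** (Gaussian hierarchies)**.** *Suppose that Assumption 1 holds, $d=1$, and each $a_k$ is normal with variance $\sigma_k^2$. For every $\boldsymbol t$ and every $\zeta\in\mathbb R$, there is an explanation with $u_j=t_j-t_o$ in which cells of type $k$ move at speed $1-\zeta\sigma_k^2$.*

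Any chosen type can be frozen, or all types can be reversed, even if donor and cell states are measured exactly. This does not contradict the scPACE theorem, which identifies parameters within its family. It shows that reading its unit-slope bridge as cellular progression is an additional assumption.

**Proposition 2** (Three donors)**.** *Suppose that Assumption 1 holds with $d=1$ and one type, and that $A'$ is strictly decreasing and onto $\mathbb R$. Any three donors $t_1<t_2<t_3$ have an explanation with positions $0,1,2$.*

This applies to the non-exceptional bridge $a(y)\propto e^{-y^2-y^4}$, so five cannot be replaced by three in Theorem 1. Appendix B proves these three statements.

### 4.3 THE LATENT HIERARCHY IS IDENTIFIED WITHOUT LABELS

For count data, let $X\in(0,\infty)^G$ be the vector of gene means, including library size. Given $X$, the counts are independent negative binomials with means $X^g$ and inverse dispersions $\theta_g\in(0,\infty)$. Call a model *redundant* if $X$ is almost surely a function of any set of at least $G/2-1$ of its coordinates. This holds for a softmax decoder whose last linear layer is generic and has input width at most $G/2-2$.

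**Corollary 1.** *Under the hypotheses of Theorem 1, let $\boldsymbol t\notin\mathcal N$. Suppose that a second model with the same $d$, satisfying Assumption 1, gives the same $D$ laws of $X$. After relabeling types, there are a scaled permutation matrix $M$ and vectors $\gamma$, $m_k$ such that*

$$
t_j-t_o=M(\tilde t_j-\tilde t_o),\qquad \tilde c=c,\qquad \tilde s=M^{-1}s+m_c\quad\text{almost surely}.
$$

*Under this correspondence, the kernels agree and $\tilde w_k(\tilde s)\propto w_k(s)e^{\langle\gamma,\tilde s\rangle}$, almost everywhere. The same holds if only the $D$ count distributions agree, provided that the models have the same dispersions or are both redundant. In the latter case, $\tilde\theta=\theta$.*

The proof is in Appendix C.

## 5 DISCUSSION AND CONCLUSION

For analytic product bridges and decodable states, the shape of within-donor variation can replace the supervision used in scPACE. Outside three classical families, finitely many randomly placed donors determine their own ordering and spacing up to an affine map, and they separate cell motion from cell loss among the explanations of Definition 2. The Gaussian bridge, the usual default, does not permit this separation.

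**Limitations.** The results concern exact within-donor distributions and give no finite-sample rates. We expect estimation to be difficult near the exceptional families. The decoder and selection functions are shared across donors, and general diffusions lie outside Definition 2. The restriction on hidden variables cannot be dropped: a Gaussian-mixture bridge with a common variance $\sigma^2$ is reproduced by pure selection with fitness $(s-\mu)/\sigma^2$, where $\mu$ is the hidden component mean. We do not settle the case of four donors when $d=1$, the optimal number for larger $d$, or the classification of dependent bridges.

## REFERENCES

Anonymous. Hierarchical weak supervision for multi-level representation learning with scPACE. Submitted to ICLR, 2027.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

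T. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33, 1962.

M. Gabitto et al. Integrated multimodal cell atlas of Alzheimer's disease. *Nature Neuroscience*, 27, 2024.

V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770, 2025.

R. Handsaker et al. Long somatic DNA-repeat expansion drives neurodegeneration in Huntington's disease. *Cell*, 188, 2025.

T. Holford. The estimation of age, period and cohort effects for vital rates. *Biometrics*, 39, 1983.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019.

F. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

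Y.-H. Kim and R. McCann. Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society*, 12, 2010.

H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024.

N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

R. Prentice. Discrimination among some parametric models. *Biometrika*, 62, 1975.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

J. von Kügelgen et al. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky, and A. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115, 2018.

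S. Zhang, S. Maddu, X. Qiu, and V. Chardès. Inferring stochastic dynamics with growth from cross-sectional data. In *NeurIPS*, 2025.

# A IDENTIFIABILITY OF PROGRESSION AND SELECTION

We use two standard facts. A nonzero analytic function on a connected manifold vanishes only on a null set. The common zero set of finitely many analytic functions on an open subset of Euclidean space is a countable union of analytic submanifolds (Bierstone & Milman, 1988).

A *cell* is a pair $x=(k,s)$, and we write $\ell(x,t)=A_k(s-t)$. Different cells have different likelihoods:

$$
\ell(x,\cdot)-\ell(x',\cdot)\text{ is constant}\quad\Longrightarrow\quad x=x'. \tag{7}
$$

Indeed, both exponentials integrate to one, so the constant is zero. The types agree by Assumption 1, and the states agree because a probability density has no nonzero period.

### A.1 THE EXCEPTIONAL BRIDGES HAVE CONSTANT CURVATURE

For a positive analytic density $e^A$ on $\mathbb R$, put $H=A''$. Integrability gives $H\not\equiv0$. Away from the isolated zeros of $H$, define

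$$
\kappa=(\log|H|)''/H.
$$

**Lemma 1.** *If $\kappa$ is constant, the density is exceptional.*

*Proof.* At a zero of $H$, the function $(\log|H|)''$ has a double pole, whereas $\kappa H$ is bounded. Hence $H$ has no zeros. Since $e^A$ is integrable, $A$ is not convex, so $H<0$. The function $f=\log(-H)$ solves $f''=-\kappa e^f$ on $\mathbb R$, and $E=f'^2+2\kappa e^f$ is constant.

If $\kappa=0$, then $f$ is affine, which gives the normal and log-gamma densities. If $\kappa<0$, then $f$ is strictly convex and tends to $+\infty$ in some direction. It does so within a finite distance, since $\int^\infty(E+2|\kappa|e^f)^{-1/2}df<\infty$, which is impossible. If $\kappa>0$, the formula

$$
e^f=\frac{2\lambda^2}{\kappa}\,\frac{\eta e^{\lambda y}}{(1+\eta e^{\lambda y})^2},\qquad \lambda,\eta>0,
$$

gives solutions with $E=\lambda^2$ and $f'(0)=\lambda(1-\eta)/(1+\eta)$. These cover all initial conditions. Integrating twice gives the logit-beta density with $\beta=2/\kappa$. □

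For the rest of this appendix, we assume the hypotheses of Theorem 1. Each $\kappa_{km}$ is then a nonconstant ratio of analytic functions, so $\kappa_{km}'$ has isolated zeros. Also, $H_{km}$ is not of the form $Ce^{\lambda y}$. In particular, it is nonconstant and its translates span a space of dimension at least two.

### A.2 BALANCED TUPLES AND A TWO-DONOR LEMMA

Given cells $x_i=(k_i,s_i)$ and donor states $t_i$, put

$$
e_{ij}=\ell(x_i,t_j)-\ell(x_j,t_i),\qquad \Delta_{hij}=e_{hi}+e_{ij}+e_{jh}.
$$

The tuple of cells is *balanced* if all $\Delta_{hij}$ vanish. It is *standard* if all types agree and, for some $\epsilon\in\{0,1\}^d$, the vector $s_i+\epsilon\odot t_i$ does not depend on $i$. Here $\odot$ is the coordinatewise product. Let $J=\{1,\dots,d+1\}$.

**Lemma 2** (Two free donors)**.** *There is a null set $N_0\subset\mathbb R^d$, depending only on the bridges, with the following property. Fix cells $(x_j)_{j\in J}$ and affinely independent $(t_j)_{j\in J}$, with $s_1-t_1\notin N_0$. Let $k,l$ be types, and let $p,q$ be analytic maps from connected open subsets of $\mathbb R^d$ to $\mathbb R^d$. Suppose that appending the cells $(k,p(t))$, $(l,q(t'))$ and the donor states $t,t'$ gives a balanced tuple for all $t,t'$ in these sets. Then all these tuples are standard.*

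*Proof.* For each $j\in J$, balance gives

$$
\begin{aligned}
A_k(p(t)-t')-A_l(q(t')-t)={}&\big[A_k(p(t)-t_j)-\ell(x_j,t)\big]\\
&-\big[A_l(q(t')-t_j)-\ell(x_j,t')\big].
\end{aligned} \tag{8}
$$

**Step 1: the maps are affine.** Differentiating in $t^n$ and $t'^m$ removes the right side and gives

$$
\partial_np^m(t)\,H_{km}\big(p^m(t)-t'^m\big)=\partial_mq^n(t')\,H_{ln}\big(q^n(t')-t^n\big). \tag{9}
$$

Both $H$ factors are nonzero on a dense open set. Thus $\partial_np^m$ and $\partial_mq^n$ either both vanish identically or are both nonzero on a dense open set. In the second case, apply $\partial_{t^n}\partial_{t'^m}\log|\cdot|$ to each side of Eq. (9), and divide by that side. This gives

$$
\kappa_{km}\big(p^m(t)-t'^m\big)=\kappa_{ln}\big(q^n(t')-t^n\big).
$$

Its derivatives in $t^n$ and $t'^m$ are $\partial_np^m\,\kappa_{km}'=-\kappa_{ln}'$ and $-\kappa_{km}'=\partial_mq^n\,\kappa_{ln}'$. Since $\kappa_{km}'$ has isolated zeros, we obtain $\partial_np^m(t)\,\partial_mq^n(t')=1$. The factors depend on separate variables, so both are constant. Hence $p$ and $q$ are affine.

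**Step 2: the maps coincide.** By analyticity, Eq. (8) now holds for all $t,t'\in\mathbb R^d$. Setting $t'=t_j$ shows that $\ell(x_j,t)-A_l(q(t_j)-t)$ is constant in $t$. Equation (7) gives $x_j=(l,q(t_j))$. Symmetrically, $x_j=(k,p(t_j))$. All types therefore agree, and affine independence gives $p=q$. We write $p(t)=Bt+b$ and omit the type index.

**Step 3: the linear part.** Suppose that $B_{mn}\ne0$. The left side of Eq. (9) is a nonconstant function of one affine form in $(t,t')$, and the right side is a function of another. Their linear parts must be proportional, so

$$
p^m(t)-t'^m=\lambda\big(p^n(t')-t^n\big)+\mu \tag{10}
$$

for some $\lambda\ne0$ and $\mu$. Comparing coefficients gives $B_{mn}=-\lambda$ and $B_{nm}=-1/\lambda$. Equation (9) becomes

$$
\lambda^2H_m(\lambda y+\mu)=H_n(y). \tag{11}
$$

Only countably many pairs $(\lambda,\mu)$ satisfy Eq. (11). Any two differ by an affine map $\phi$ with $\phi'^2H_m\circ\phi=H_m$. If $\phi'\ne1$, the first nonzero Taylor coefficient of $H_m$ at the fixed point of $\phi$ forces $\phi'=-1$. The translations in this group therefore have index at most two, and they form a discrete subgroup because $H_m$ is nonconstant.

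Setting $t=t'=t_1$ in Eq. (10) shows that $y=s_1-t_1$ satisfies $y^m=\lambda y^n+\mu$. This equation defines a hyperplane unless $m=n$ and $\lambda=1$. Let $N_0$ be the countable union of these hyperplanes over all types and all solutions of Eq. (11). Since $s_1-t_1\notin N_0$, every nonzero entry of $B$ is diagonal and equals $-1$. The tuples are therefore standard. □

### A.3 ALMOST EVERY BALANCED TUPLE IS STANDARD

**Lemma 3.** *For almost every $\boldsymbol t$, there is a null set $N_{\boldsymbol t}\subset\mathbb R^d$ such that every balanced $D$-tuple with all states outside $N_{\boldsymbol t}$ is standard.*

*Proof.* **Step 0: reduction to a manifold.** Call a cell $x$ *regular* if the vectors $\nabla_s\ell(x,t_j)$, $j\in J$, are affinely independent. The Hessian of $A_k$ is invertible somewhere, so $\nabla A_k$ takes $d+1$ affinely independent values. The determinant defining regularity is thus a nonzero analytic function of $(s,\boldsymbol t)$. For almost every $\boldsymbol t$, the irregular states form a null set, which we put in $N_{\boldsymbol t}$.

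Fix one of the countably many assignments of types to the $D$ cells. Consider the pairs $(\boldsymbol t,\boldsymbol s)$ for which the tuple is balanced and not standard, all cells are regular, and $t_J$ is affinely independent. They form a countable union of analytic submanifolds $W$. By Fubini's theorem, it suffices to show that the projection to $(\boldsymbol t,s_1)$ has null image on each $W$.

Suppose otherwise. By Sard's theorem, this projection is a submersion somewhere. Shrink $W$ so that it is a submersion everywhere and $\Pi=(t_J,s_J)$ has constant rank.

**Step 1: a dimension count.** At a point of $W$, let $E$ be the span of the differentials of the coordinates of $\Pi$. For $2\le j\le d+1$, the $j-2$ equations $\Delta_{1ij}=0$ with $1<i<j$ involve only $t_J,s_1,\dots,s_j$. By regularity, their gradients in $s_j$ are independent. Thus $ds_j$ adds at most $d-(j-2)$ dimensions to the span of $dt_J,ds_1,\dots,ds_{j-1}$. Summing gives

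$$
\dim E\le d(d+1)+d+\tbinom{d+1}{2}.
$$

Let $F_r$ be the span of the coordinates of $dt_{d+2},\dots,dt_r$, with $F_{d+1}=0$. The submersion property gives $\dim(E+F_D)\ge d(d+1)+d+\dim F_D$. Hence

$$
\dim(E\cap F_D)\le\tbinom{d+1}{2}.
$$

There are at least $\binom{d+1}{2}+2$ indices outside $J$. For two of them, $r<r'$, the dimension of $E\cap F_r$ does not increase. An element of $E\cap\operatorname{span}(dt_r,dt_{r'})$ then has no $r'$ component, and in turn no $r$ component. Therefore

$$
E\cap\operatorname{span}(dt_r,dt_{r'})=0. \tag{12}
$$

Shrink $W$ to a connected open set on which Eq. (12) holds.

**Step 2: two donors vary freely.** Equation (12) says that $(t_r,t_{r'})$ is a submersion on each fiber of $\Pi$. Through every point, we can therefore vary these two donor states freely while keeping $(t_J,s_J)$ fixed. The $d$ equations $\Delta_{1jr}=0$, $2\le j\le d+1$, have an invertible Jacobian in $s_r$. By the implicit function theorem, they determine $s_r=p(t_r)$ locally, with $p$ analytic. Likewise, $s_{r'}=q(t_{r'})$. By Lemma 2, the subtuple on $J\cup\{r,r'\}$ is standard wherever $s_1-t_1\notin N_0$. This is almost everywhere on $W$.

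**Step 3: all donors vary freely.** One value of $\epsilon$ occurs on a subset of $W$ of positive measure. By analyticity, $s_j=s_1+\epsilon\odot(t_1-t_j)$ throughout $W$ for $j\in J$. Then $E=\operatorname{span}(dt_J,ds_1)$, so $E\cap F_D=0$. Step 2 now applies to every pair $r,r'$ outside $J$. The vector $\epsilon$ is the same for all pairs, because the subtuple on $J$ determines it. The whole tuple is thus standard almost everywhere on $W$, a contradiction. □

### A.4 A COCYCLE LEMMA

Fix an explanation. A *cocycle* is a family of measurable functions $(f_u)_{u\in\mathcal U}$, continuous in probability, with $f_{u+v}=f_u+f_v\circ\psi_u$ almost surely. Examples are $L_u$, the differences $F-F\circ\psi_u$, and their sums. Let

$$
V=\big\{(\langle g,u_j\rangle)_{j\le D}:g\in\mathbb R^d\big\},\qquad \dim V\le d.
$$

**Lemma 4.** *Let $f$ be a cocycle with $f_{u_j}\circ\psi_{u_i}=f_{u_j}$ for all $i,j$. Then $(f_{u_j})_j\in V$ almost surely. If the $u_j$ also generate a dense subgroup of $\mathbb R^d$ and $f_{u_j}=\langle g,u_j\rangle$ for a constant $g$, then $f_u=\langle g,u\rangle$ for every $u\in\mathcal U$.*

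*Proof.* For $n\in\mathbb Z^D$, write $u(n)=\sum_jn_ju_j$. We claim that

$$
f_{u(n)}=\sum_jn_jf_{u_j}\qquad\text{whenever }u(n)\in\mathcal U. \tag{13}
$$

For nonnegative $n$, this follows by induction. In general, write $n=n_+-n_-$ with $n_\pm$ nonnegative, and put $F=f_{u(n_-)}$. This function is invariant under every $\psi_{u_i}$, so

$$
F\circ\psi_{u(n)}=F\circ\psi_{u(n_-)}\circ\psi_{u(n)}=F\circ\psi_{u(n_+)}=F.
$$

The cocycle identity gives $f_{u(n_+)}=f_{u(n)}+F$, which proves Eq. (13).

Now let $\sum_j\lambda_ju_j=0$ with real coefficients. Dirichlet's approximation theorem gives a sequence of integers $Q\ge1$ and integer vectors $n$ with $n-Q\lambda\to0$. Then $u(n)\to0$, and one of $\pm u(n)$ lies in $\mathcal U$. Equation (13) and continuity give $\sum_jn_jf_{u_j}\to0$ in probability. Hence $Q\sum_j\lambda_jf_{u_j}\to0$, and so $\sum_j\lambda_jf_{u_j}=0$. Applying this to a basis of the linear relations among the $u_j$ proves the first claim. The second follows from Eq. (13) and continuity. □

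### A.5 PROOF OF THEOREM 1

**Step 0: the null set.** For a type $k$ and $\epsilon\in\{0,1\}^d$ other than $(1,\dots,1)$, let $\mathcal F_{k,\epsilon}$ be the space of functions of $t\in\mathbb R^d$ spanned by

$$
1,\qquad t^m\ \ (\epsilon^m=1),\qquad A_{km}'(\sigma-t^m)\ \ (\epsilon^m=0,\ \sigma\in\mathbb R).
$$

By Section A.1, each coordinate with $\epsilon^m=0$ contributes at least two dimensions modulo constants. Hence $\dim\mathcal F_{k,\epsilon}\ge d+2$. The evaluation determinant of $d+2$ independent analytic functions is not identically zero. For almost every $\boldsymbol t$, the evaluations of $\mathcal F_{k,\epsilon}$ at $t_1,\dots,t_D$ therefore span at least $d+2$ dimensions.

We choose $\mathcal N$ so that, outside it, this holds for all $k,\epsilon$ and Lemma 3 applies. We also require that the numbers $t_j^m$ are rationally independent and that the differences $t_i-t_j$ generate a dense subgroup. The latter holds almost everywhere by Kronecker's theorem, since $D\ge d+2$.

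**Step 1: ancestors form a balanced tuple.** Put $x=(c,s)$. Condition 3 of Definition 2 and Eq. (2) give constants $z_j$ with

$$
L_{u_j}=\ell(x,t_j)-\ell(x,t_o)+z_j.
$$

Let $x_i=x\circ\psi_{u_i}$. By Eq. (3),

$$
L_{u_i+u_j}=L_{u_i}+\ell(x_i,t_j)-\ell(x_i,t_o)+z_j.
$$

The left side is symmetric in $i,j$. Hence $e_{ij}=b_j-b_i$, where $b_i=L_{u_i}-\ell(x_i,t_o)-z_i$. The tuple $(x_i)$ is therefore balanced almost surely.

**Step 2: each coordinate moves correctly or stays fixed.** The state $s$ has a density under $\rho$, and preimages of null sets under $\psi_{u_i}$ are null. All states of the tuple thus avoid $N_{\boldsymbol t}$ almost surely. Since $x_o=x$, Lemma 3 gives a random $\epsilon\in\{0,1\}^d$ with

$$
c\circ\psi_{u_j}=c,\qquad s\circ\psi_{u_j}=s-\epsilon\odot\delta_j,\qquad \delta_j=t_j-t_o. \tag{14}
$$

For distinct $i,j\ne o$, computing $s\circ\psi_{u_i+u_j}$ in both orders gives

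$$
(\epsilon\circ\psi_{u_i}-\epsilon)\odot\delta_j=(\epsilon\circ\psi_{u_j}-\epsilon)\odot\delta_i.
$$

Rational independence implies $\epsilon\circ\psi_{u_i}=\epsilon$.

**Step 3: no coordinate stays fixed.** Consider the cocycles $s^m-s^m\circ\psi_u$ and

$$
f_u=L_u+\ell(x,t_o)-\ell(x\circ\psi_u,t_o).
$$

By Eq. (14), their values at $u_j$ are $\epsilon^m\delta_j^m$ and

$$
f_{u_j}=z_j+\sum_{m:\,\epsilon^m=0}\big[A_{cm}(s^m-t_j^m)-A_{cm}(s^m-t_o^m)\big]. \tag{15}
$$

These values are invariant under every $\psi_{u_i}$. By Lemma 4, the corresponding vectors indexed by $j$ lie in $V$ almost surely.

Suppose that a value $(k,\epsilon)$ with $\epsilon\ne(1,\dots,1)$ has positive probability. The vector in Eq. (15) then lies in $V$ for a set of $s$ of positive Lebesgue measure, and hence for all $s$ by analyticity. Differentiating in $s^m$ shows that $(A_{km}'(\sigma-t_j^m))_j\in V+\mathbb R\mathbf 1$ for every $\sigma$ when $\epsilon^m=0$. When $\epsilon^m=1$, we have $(t_j^m)_j\in V+\mathbb R\mathbf 1$. All evaluations of $\mathcal F_{k,\epsilon}$ thus lie in a space of dimension at most $d+1$, contrary to Step 0. Hence $\epsilon=(1,\dots,1)$ almost surely.

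**Step 4: extension to all stages.** We now have $(\delta_j^m)_j\in V$ for each $m$, and $(z_j)_j\in V$. That is, $\delta_j=Mu_j$ and $z_j=\langle\gamma,u_j\rangle$ for some $M,\gamma$. Since the $\delta_j$ generate a dense subgroup, $M$ is invertible and the $u_j$ generate a dense subgroup. Apply the second part of Lemma 4 to the cocycles $s^m-s^m\circ\psi_u$, to $\mathbb I\{c=k\}-\mathbb I\{c\circ\psi_u=k\}$, and to $f_u$. This gives Eqs. (5) and (6). □

# B EXPLANATIONS THAT DIFFER FROM THE TRUE MODEL

Each construction uses the space in Eq. (4) and leaves $\upsilon$ unchanged. Each ancestor map is, piecewise, a diffeomorphism onto its image. The null-set and continuity conditions follow from change of variables and continuity of translation in measure. It remains to check Eq. (3), and that $L_{u_j}$ equals $\log(dP_{t_j}/dP_{t_o})$ up to a constant.

**Proof of Theorem 2.** Number the exceptional coordinate first. We change only that coordinate, keep Eq. (4) for the others, and add the contributions to $L_u$. Up to terms depending on $s$ alone or on $t$ alone, $A(s-t)$ equals

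$$
2\beta s\,\tau(t),\qquad -\beta e^{\lambda s}\,\tau(t),\qquad -\beta\log\big(\eta e^{\lambda s}+\tau(t)\big)
$$

in the three cases, where $\tau(t)=t$, $e^{-\lambda t}$, and $e^{\lambda t}$, respectively. Let $o$ minimize $\tau(t_j)$, and put $u_j=\tau(t_j)-\tau(t_o)$.

In the first two cases, let $\psi_u$ be the identity and take $L_u=2\beta su$ or $L_u=-\beta e^{\lambda s}u$. In the third, use the coordinate $z=\eta e^{\lambda s}>0$ and put

$$
\psi_u(z)=z+u,\qquad L_u=-\beta\log\frac{z+u+\tau(t_o)}{z+\tau(t_o)}.
$$

Equation (3) holds by linearity in the first two cases and by telescoping in the third. The density ratios are correct by construction. In the third case, ancestors have larger $z$, so cells move toward smaller $s$ and are lost at $z=0$. None of these motions has the form in Eq. (5) with $M$ invertible. □

**Proof of Proposition 1.** Let $\mu_k$ be the mean of $a_k$, let $o$ be the earliest donor, and put $v_k=1-\zeta\sigma_k^2$. Define

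$$
\psi_u(k,s)=(k,s-v_ku),\qquad L_u=\frac{u(s-t_o-\mu_k)-v_ku^2/2}{\sigma_k^2}.
$$

Expanding the square verifies Eq. (3). This $L_u$ differs from the one in Eq. (4) by $\zeta u^2/2$, which is the same for all cells. □

**Proof of Proposition 2.** The functions $R_i(s)=A(s-t_{i+1})-A(s-t_i)$, $i=1,2$, are increasing diffeomorphisms of $\mathbb R$. Put $h=R_1^{-1}\circ R_2$. Give each cell an independent uniform phase $\phi\in[0,1)$. With $n=\lfloor u+\phi\rfloor$, and with $h^n$ denoting iteration, define

$$
\psi_u(s,\phi)=\big(h^n(s),\,u+\phi-n\big),\qquad L_u=\sum_{i=0}^{n-1}R_1\big(h^i(s)\big).
$$

Splitting the sum gives Eq. (3). Finally, $L_1=R_1$ and $L_2=R_1+R_2$ are functions of $X$ and give the required density ratios. □

# C IDENTIFIABILITY WITHIN THE FAMILY AND FROM COUNTS

We prove Corollary 1.

**Step 1: types and states.** Regard the second model as an explanation through Eq. (4). Apply Eq. (6) at rational $u$ and extend by analyticity. For almost every cell,

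$$
\tilde a_{\tilde c}(\tilde s-\tilde t_o-u)\propto a_c(s-t_o-Mu)\,e^{\langle\gamma,u\rangle}
$$

as functions of $u\in\mathbb R^d$. Substituting $u=M^{-1}s-y$ gives

$$
\tilde a_{\tilde c}\big(y+\tilde s-M^{-1}s-\tilde t_o\big)\propto a_c(My-t_o)\,e^{-\langle\gamma,y\rangle}. \tag{16}
$$

The right side depends on the cell only through $c$. By Eq. (7) for the second model, $\tilde c$ and $\tilde s-M^{-1}s$ are functions of $c$. Two types with the same $\tilde c$ would have bridges that are translates, so the map of types is injective. It is surjective because every type has positive probability.

**Step 2: coordinates, selection, and decoder.** Taking Hessians of logarithms in Eq. (16) shows that $M^\top\operatorname{diag}(H_{cm}(y^m))M$ is diagonal for all $y$. Varying one $y^m$ shows that row $m$ of $M$ has at most one nonzero entry. Thus $M$ is a scaled permutation.

Under $P_{t_o}$, the pair $(c,s)$ has density proportional to $a_k(s-t_o)w_k(s)$, and the analogous formula holds in the second model. Dividing by the bridges and using Eq. (16) gives the relation between $w_k$ and $\tilde w_k$. Both kernels are the conditional law of $X$ given $(c,s)$, so they agree.

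**Step 3: counts.** The count of gene $g$ is Poisson with mean $X^g\Gamma_g/\theta_g$, where the $\Gamma_g$ are independent gamma variables of shapes $\theta_g$. The generating function of the counts gives the Laplace transform of these means on $[0,1]^G$, and hence their law. Put $Y^g=\log(X^g/\theta_g)$. Then $Y+\log\Gamma$ and $\tilde Y+\log\tilde\Gamma$ have the same law. The characteristic function of $\log\Gamma_g$ has no zeros. If $\theta=\tilde\theta$, we cancel it and obtain equal laws of $X$, so Steps 1 and 2 apply.

Suppose instead that both models are redundant and $\theta\ne\tilde\theta$. Let $S_-=\{g:\theta_g<\tilde\theta_g\}$ and $S_+=\{g:\theta_g>\tilde\theta_g\}$. A gamma variable is, in law, an independent beta multiple of a gamma variable of any larger shape. Cancelling characteristic functions therefore gives

$$
Y+B\overset{\mathrm{law}}{=}\tilde Y+\tilde B.
$$

Here $B$ is independent of $Y$, has independent atomless coordinates on $S_-$, and vanishes elsewhere. The same holds for $\tilde B$, $\tilde Y$, and $S_+$.

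By symmetry, assume $|S_+|\le|S_-|$, and choose $g\in S_-$. The complement of $S_+\cup\{g\}$ has at least $G/2-1$ genes. On the right side, redundancy makes coordinate $g$ a function of the coordinates in this complement. On the left side, its conditional law given those coordinates is atomless. This contradiction proves $\theta=\tilde\theta$. □
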